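# Optimal Error Exponent of Feedback Identification for a Class of Nonlinear Continuous-time Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a feedback experiment of duration $T$ can measure the $p$ parameters of a smooth plant $y^{(m)}=\theta^\top\phi(y,\dots,y^{(m-1)})+u$. The only noise is Gaussian noise on the output samples. The state must stay in a bounded convex region, and the number of samples grows faster than $T\log T$ but subexponentially. For 1-dominant plants of any order that satisfy an excitation condition, the optimal error near a nominal parameter is $e^{-E^*T+o(T)}$, with $1/E^*=p/\lambda+(p-1)/\mu$. Here $\lambda,\mu>0$ are the fastest rates of expansion and contraction along periodic motions, and $p-1$ becomes $p$ if the initial state is unknown. Without dominance we obtain two-sided bounds on $E^*$. The converse comes from a pathwise Cramér–Rao bound for adaptive experiments, which needs neither dominance nor excitation.

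## 1. Introduction

Many precise instruments have crude sensors. A beam balance or a Wheatstone bridge uses its detector only to stay near a null, and the measurement is read from the effort needed to stay there. It is natural to ask how far feedback can take this principle in system identification.

Kuang and Lin (2024) study a class of plants suited to the question. The state consists of output derivatives, the dynamics are linear in the parameter, and noise enters only at the sensor. They prove a polynomial error bound on a fixed horizon and note that an input may be included. We place that input under feedback, let the horizon grow, and look for the best accuracy of any experiment that keeps the state bounded.

For smooth, sufficiently excited plants with one dominant mode, under Gaussian noise and the sampling regime of Section 2, the time needed to reach accuracy $\epsilon$ from a known initial state is
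$$
(1+o(1))\left(\frac p\lambda+\frac{p-1}{\mu}\right)\log\frac1\epsilon ,
$$
provided the expansion rate $\lambda$ and contraction rate $\mu$ are positive. The plant must amplify $p$ times, and it must forget between amplifications. Our main result is that no feedback strategy avoids either cost.

## 2. Problem statement

The state is $\xi=(y,\dots,y^{(m-1)})\in\mathbb R^m$ and the parameter is $\theta\in\mathbb R^p$. The plant and the observations are
$$
y^{(m)}=\theta^\top\phi(\xi)+u,\qquad z_i=y(iT/n)+w_i,\quad i=1,\dots,n. \tag{1}
$$
Unless stated otherwise, the $w_i$ are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$. The operating region $X\subset\mathbb R^m$ is bounded, open and convex, and contains a rest state $\xi_*=(y_*,0,\dots,0)$.

**Assumption 1.** The known map $\phi:\mathbb R^m\to\mathbb R^p$ is smooth, and it and each of its derivatives are bounded.

Only values on $X$ will matter, so any smooth map qualifies after a cutoff.

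We treat two cases together. If the initial state is *known*, then $\xi(0)=\xi_*$, the unknown is $\omega=\theta$, and we set $q=p-1$. If it is *unknown*, then $\omega=(\theta,\xi(0))$ and $q=p$. The nominal value $\omega_0$ is $\theta_0$ or $(\theta_0,\xi_*)$, respectively.

**Definition 1.** An *experiment* consists of an input and an estimator $\hat\theta$. The input is integrable in time, and $u(t)$ is a measurable function of $t$, the samples taken by time $t$, and an independent random seed. The estimator is a measurable function of all samples and the seed. The experiment *succeeds at $(K,\epsilon)$* if $\xi([0,T])\subset K$ and $\|\hat\theta-\theta\|\le\epsilon$.

Fix a schedule $n=n(T)$ with $n/(T\log T)\to\infty$ and $\log n=o(T)$, such as $n=\lceil T^2\rceil$.

**Definition 2.** A number $E>0$ is *attainable* if there are a compact $K\subset X$, a cube $B$ centered at $\omega_0$, and experiments whose probability of success at $(K,e^{-ET})$ tends to one as $T\to\infty$, uniformly over $\omega\in B$. The *error exponent* $E^*$ is the supremum of the attainable numbers, or zero if there are none.

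**Problem 1.** Determine $E^*$, and construct experiments that approach it.

## 3. Related work

### 3.1 Root-$n$ theory does *not* solve Problem 1

Kuang and Lin (2024) obtain mean error $O(n^{-\alpha/(2m+3)})$ for $\alpha$-Hölder features, and later reduce the bias of their method (Kuang and Lin, 2025a,b). Direct estimators attain $n^{-1/2}$ for smooth, fully observed systems (Dattner and Klaassen, 2015). These results take the trajectory as given.

Active identification does choose the input (Mania et al., 2022; Lee et al., 2024). Its models have process noise, and its rates are polynomial.

### 3.2 Expected Fisher information does *not* solve Problem 1

Optimal design maximizes a function of the Fisher information (Pronzato, 2008), and the van Trees inequality turns expected information into a lower bound on risk (Gill and Levit, 1995). On an exponential scale, the expectation loses too much. An experiment may toss a coin and then amplify one of two parameter directions for its entire duration. Its expected information is large in both directions, although each run learns only one. We need a bound in terms of the information along the realized path.

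### 3.3 Counting bits does *not* solve Problem 1

Feedback around an unstable system gives exponential precision in communication (Schalkwijk and Kailath, 1966; Elia, 2004). Pedram and Tanaka (2020) connect feedback coding with linear identification. The closest precedents that we know for exponential *parameter* accuracy are Daubechies and Yılmaz (2006) and Ward (2008), who recover the gain of a beta-encoder from its bitstreams.

Entropy arguments of the kind used in data-rate theorems (Nair et al., 2004) suggest the limit $\lambda/p$ for a plant with one unstable mode. That count ignores which parameter directions the bits describe. Section 7 gives plants for which $E^*$ is strictly smaller, and even zero.

## 4. A sensitivity-based approach

The following heuristic explains the answer. Take $m=1$ and freeze the input. A parameter change $v$ produces, to first order, a state change $x$ with
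$$
\dot x=a(t)x+\phi(y(t))^\top v,\qquad a(t)=\theta^\top\phi'(y(t)).
$$
By steering $y$, the experimenter chooses $a(t)$ between $-\mu$ and $\lambda$.

**Amplification.** Expanding for time $H/\lambda$ magnifies one linear combination of $v$ by $e^H$. The sensor can then read that combination to accuracy about $e^{-H}$.

**Erasure.** The unread digits of that combination now fill the state and would mask a second combination. Removing them takes a contraction lasting $H/\mu$.

Reading $p$ combinations therefore takes $p$ amplifications and $q$ erasures.

### 4.1 Contributions

**A pathwise Cramér–Rao bound.** Under Assumption 1, no feedback experiment has a better exponent than the best linearized design made with knowledge of $\theta$. The difficulty is that a nonlinear experiment could bend its uninformative directions so that they close up within a tiny set. We exclude this by adapting Yomdin's counting of near-critical values (Yomdin and Comte, 2004) to adaptive queries.

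**The exact exponent for excited, 1-dominant plants.** We evaluate this bound and attain it by tracking connections from a stable to an unstable periodic motion. The estimator borrows from the analysis of connecting orbits by Lin (1990) and Beyn (1990), in which truncating the time interval has an exponentially small effect on the parameter.

## 5. Preliminaries

Norms are Euclidean, and $a^+=\max(a,0)$. Constants $C,c>0$ may change between lines. They never depend on $T$, $n$ or the data.

A *motion* is an absolutely continuous curve $r$ in $X$ with $\dot r_j=r_{j+1}$ for $j<m$. Every motion is produced by some input. A *loop* is a motion from $\xi_*$ to $\xi_*$. We use two elementary facts.

**(M1)** For compact $K\subset X$ there is $L_0$ with the following property. If $r$ is a motion in $K$ on $[t-L_0,t+L_0]$, then motions of duration $L_0$ lead from $\xi_*$ to $r(t)$ and back.

Indeed, multiply $r_1-y_*$ by a smooth cutoff $\chi$ that varies on the time scale $L_0$. The new state is $\xi_*+\chi(r-\xi_*)+O(1/L_0)$, which lies in a fixed compact subset of $X$ by convexity. Uniformly Lipschitz motions give uniformly Lipschitz connections.

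**(M2)** A motion on a compact interval is a uniform limit of Lipschitz motions with the same endpoints. To see this, approximate $\dot r_m$ in $L^1$ by bounded functions and correct the endpoint with a small polynomial.

Let $N$ be the upper shift matrix, $b$ the last coordinate vector, and $A_\theta=N+b\,\theta^\top D\phi$. Along a motion, the *sensitivity equation* in direction $v\in\mathbb R^p$ is
$$
\dot x=A_\theta(r)\,x+b\,\phi(r)^\top v. \tag{2}
$$
Its transition matrix is $\Phi_\theta(t,s)$. We omit the subscript when $\theta=\theta_0$.

For a motion of period $\tau$, let $\beta(r)$ be $\tau^{-1}$ times the logarithm of the spectral radius of $\Phi(\tau,0)$. Rest states count as periodic. Define
$$
\lambda=\sup_{r\text{ periodic}}\beta(r),\qquad \mu=-\inf_{r\text{ periodic}}\beta(r),\qquad E_0=\left(\frac p\lambda+\frac q\mu\right)^{-1}. \tag{3}
$$
The term $q/\mu$ is omitted if $q=0$. We set $E_0=0$ if $\lambda\le0$, or if $q\ge1$ and $\mu\le0$.

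**Assumption 2 (excitation).** For $\theta=\theta_0$ and every $v\ne0$, the only nonempty affine subspace that (2) carries into itself along every loop is $\mathbb R^m$.

Proposition 4 reduces this assumption to linear independence in common cases. The next definition is that of Forni and Sepulchre (2019), in strict form.

**Definition 3.** The plant is *1-dominant* if there are $\kappa\ge0$ and a symmetric matrix $S$, with one positive and $m-1$ negative eigenvalues, such that $A(\xi)^\top S+SA(\xi)+2\kappa S\succ0$ for all $\xi\in X$.

Every first-order plant is 1-dominant.

## 6. Solution to Problem 1

Assumption 1 is in force throughout.

### 6.1 A limit on all experiments

For compact $K\subset X$ and a cube $B$, define
$$
\Gamma_T=\sup_{\theta,\,r}\ \inf_{\|v\|=1,\,x}\ \max_{0\le t\le T}\|x(t)\|.
$$
Here $\theta$ ranges over the parameter values in $B$, $r$ over motions in $K$, and $x$ over solutions of (2). If the initial state is known, we require $x(0)=0$. Thus $\Gamma_T$ is the sensitivity in the least informative direction, maximized by a designer who knows $\theta$.

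**Theorem 1.** *Suppose $0\le E_1<E$ and $\Gamma_T\le e^{E_1T}$ for all large $T$. There are $c,T_0>0$ such that every experiment with $T\ge T_0$ and $n\le e^{cT}$ satisfies*
$$
\frac1{\operatorname{vol}B}\int_B\mathbb P_\omega\big(\text{success at }(K,e^{-ET})\big)\,d\omega\le e^{-cT}.
$$

The proof is in Appendix A.

### 6.2 An experiment

**Theorem 2.** *Let Assumption 2 hold and let $0<E<E_0$. There are a compact $K\subset X$, a cube $B$ centered at $\omega_0$, and $C,c>0$ with the following property. For $T\ge C$ and $n\ge CT$, some experiment with $|u|\le C$ succeeds at $(K,e^{-ET})$ with probability at least*
$$
1-CTe^{-cn/T}
$$
*for every $\omega\in B$. The noise need only be independent, with mean zero and variance at most $\sigma^2$. Moreover:*

1. *If an unrecorded disturbance bounded by $\nu\le1$ is added to $u$, the same statement holds with accuracy $e^{-ET}+C\nu$.*
2. *If the hypotheses hold at every $\theta_0$ in a compact set $\Theta$, one experiment gives the disturbance-free conclusion for all $\theta\in\Theta$.*

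At fixed confidence, accuracy $\epsilon$ therefore takes $O(\log(1/\epsilon)\log\log(1/\epsilon))$ samples. The estimator consists of $O(T)$ rounds of linear filtering and least squares. The construction is in Appendix B.

### 6.3 The exponent

**Theorem 3.**

1. *Every plant satisfies $E^*\le\lambda^+/\lceil p/m\rceil$.*
2. *Under Assumption 2, $E^*\ge E_0$.*
3. *Every 1-dominant plant satisfies $E^*\le E_0$.*

*In particular, $E^*=E_0$ for every 1-dominant plant that satisfies Assumption 2.*

The proof is in Appendix C. Two consequences need Assumption 2 but not dominance. If some periodic motion is exponentially stable, then $E^*>0$ exactly when another is exponentially unstable. If $p=1$ and the initial state is known, then $E^*=\lambda^+$.

### 6.4 Checking excitation

Write $f=\theta_0^\top\phi$. Let $U$ be the set of states visited by loops. It is open and connected, and by (M1) it contains every rest state in $X$.

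**Proposition 4.** *Suppose that $m=1$, or that $f(\xi)=f_1(\xi_1)+\sum_{j\ge2}c_j\xi_j$ with $f_1'$ nonconstant on $U$. Then Assumption 2 holds if and only if no $v\ne0$ makes $v^\top\phi$ a constant multiple of $\partial_1f$ on $U$.*

The excluded parameter changes either have no effect or imitate a sensor offset. The proof is in Appendix D.

## 7. Worked examples

**First-order plants.** Here $\beta(r)$ is the time average of $f'(r)$, so $\lambda=\sup_Xf'$ and $\mu=-\inf_Xf'$. If $\phi_1,\dots,\phi_p,f'$ are linearly independent on $X$, formula (3) gives $E^*$ exactly.

**An overdamped pendulum.** Consider
$$
\ddot y=-\theta_1\sin y-\theta_2\dot y+u,\qquad\theta_0=(6,5),\qquad X=(-1,4)\times(-1,1).
$$
Put $k=-6\cos y$ and $V=x_1x_2+\frac52x_1^2$. Along $\dot x=Ax$,
$$
\dot V+5V=\left(x_2+\tfrac52x_1\right)^2+\left(k+\tfrac{25}4\right)x_1^2,
$$
so the plant is 1-dominant. Proposition 4 gives Assumption 2.

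The slope $s=x_2/x_1$ obeys $\dot s=k-5s-s^2$, which preserves $[-2,1]$. Every periodic motion therefore has a Floquet exponent in $[-2,1]$. It is the larger one, because the two sum to $-5$. The hanging and inverted rest states attain the endpoints, so $\lambda=1$ and $\mu=2$. Hence
$$
E^*=\tfrac25\ \text{ (known initial state)},\qquad E^*=\tfrac13\ \text{ (unknown initial state)}.
$$

Now confine the pendulum to $X=(2,4)\times(-1,1)$, around the inverted position. Then $k>0$, the slope interval $[0,1]$ is invariant, and $\mu\le0$. Thus $E^*=0$, although $\lambda$ is still $1$. Instability alone does not permit exponential accuracy.

**The Van der Pol oscillator.** Kuang and Lin (2024) use $f=\theta_1(1-y^2)\dot y+\theta_2y$ with $\theta_0=(40,-400)$. Take $X=(-2,2)\times(-1,1)$. The rest states $y=0$ and $y=\sqrt2$ have double poles at $20$ and $-20$. Assumption 2 is verified in Appendix D. From a known rest state, $E^*\ge20/3$.

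## 8. Conclusion

For smooth plants of the form (1), in the setting of Section 2, we have proved

1. a pathwise bound on the accuracy of every feedback experiment;
2. two-sided bounds on the error exponent under excitation; and
3. the exact exponent under excitation and 1-dominance.

The exact value remains open for general plants without dominance, including the underdamped pendulum with two unknown parameters. Exponential accuracy also presumes an exact model and an exact record of the input. With a disturbance of size $\nu$, our guarantee stops at $O(\nu)$.

## Appendix A. Proof of Theorem 1

Auxiliary notation is local to each appendix. We use two standard results.

**(G1)** Let a subset of a unit cube be defined by finitely many polynomial equations and inequalities. It has at most $C$ connected components, and any two points of a component are joined within it by a piecewise smooth curve of length at most $C$. The constant depends only on the dimension and on the number and degrees of the polynomials (Yomdin and Comte, 2004, Chapter 4).

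**(G2)** A system of $d$ polynomial equations of degree at most $D$ in $d$ variables has at most $D^d$ nondegenerate solutions (Bézout's theorem).

Neither bound depends on the size of the coefficients.

### A.1 Adaptive polynomial queries

Let $\omega\in[0,1]^d$, and let $\theta$ denote its first $p$ coordinates. We make $J$ queries. Query $j$ is a polynomial $g_j$ of degree at most $D$, determined by the earlier answers. Its answer is $a_j=\lfloor g_j(\omega)\rfloor$. The answers determine an estimate $\hat\theta$. Put
$$
\mathcal I_j(\omega)=I+\sum_{i\le j}\nabla g_i(\omega)\nabla g_i(\omega)^\top .
$$

**Lemma 5.** *Let $\epsilon,G>0$ and let $L\ge1$ be an integer. Let $\mathcal S$ be the set of $\omega$ at which*

1. *$\|\hat\theta-\theta\|\le\epsilon$;*
2. *$\|\nabla g_j\|\le2^L$ for all $j$; and*
3. *$h^\top\mathcal I_Jh\le G^2$ for some $h$ whose first $p$ coordinates form a unit vector.*

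*Then $\operatorname{vol}\mathcal S\le CL^JG\epsilon$, where $C$ depends only on $d,J,D$.*

*Proof.* Define
$$
R_j^2=\frac{\det\mathcal I_j}{\det\mathcal I_{j-1}}=1+\nabla g_j^\top\mathcal I_{j-1}^{-1}\nabla g_j .
$$
Split $\mathcal S$ into at most $(L+2)^J$ classes $\mathcal S_l$, on which $2^{l_j-1}<R_j\le2^{l_j}$ for integers $0\le l_j\le L+1$. Fix a class and write $|l|=\sum_jl_j$. Call the set of $\omega$ with a given sequence of answers a *cell*.

*Number of cells.* Fix $a_1,\dots,a_{j-1}$, which fixes $g_1,\dots,g_j$. Consider the points
$$
\big(\omega,\ g_1(\omega)-a_1,\ \dots,\ g_{j-1}(\omega)-a_{j-1}\big)
$$
with $\omega$ in that cell and $\det\mathcal I_j\le4^{l_j}\det\mathcal I_{j-1}$. They form a set to which (G1) applies.

Along a curve in this set, arclength satisfies $ds^2=d\omega^\top\mathcal I_{j-1}\,d\omega$. By Cauchy–Schwarz, $|dg_j|\le2^{l_j}ds$. Hence $a_j$ takes at most $C2^{l_j}$ values there. Multiplying over $j$, the class $\mathcal S_l$ meets at most $C2^{|l|}$ final cells.

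*Volume within a cell.* Fix a final cell $Z$, and consider the polynomial map
$$
\Xi(\omega)=(\omega,g_1,\dots,g_J,\theta/\epsilon).
$$
Since $\hat\theta$ is constant on $Z$, each coordinate of $\Xi$ stays in an interval of length two on $\mathcal S\cap Z$. By the area formula and (G2), the absolute value of each $d\times d$ minor of $D\Xi$ has integral at most $C$ over that set. The Cauchy–Binet formula gives
$$
\int_{\mathcal S\cap Z}\sqrt{\det(D\Xi^\top D\Xi)}\,d\omega\le C.
$$
We have $D\Xi^\top D\Xi=\mathcal I_J+Y$, where $Y\succeq0$ and $h^\top Yh=\epsilon^{-2}$. Therefore, on $\mathcal S_l$,
$$
\det(\mathcal I_J+Y)\ge\det\mathcal I_J\,\frac{h^\top Yh}{h^\top\mathcal I_Jh}\ge\frac{4^{|l|-J}}{(G\epsilon)^2}.
$$
It follows that $\operatorname{vol}(\mathcal S_l\cap Z)\le C2^{-|l|}G\epsilon$. Multiply by the number of cells and sum over $l$. ∎

### A.2 Reduction to finitely many queries

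Adjoin $\dot\theta=0$ to (1) and write $\zeta=(\theta,\xi)$. For $\theta$ in a bounded convex neighborhood of the parameter values in $B$, each derivative of the vector field in $\zeta$ is bounded independently of the input. Let $\Lambda$ exceed its Lipschitz constant. By Grönwall's inequality and induction on $j$, the $j$th derivative of the flow over time $t$ is at most $C_je^{j\Lambda t}$ for $j\ge1$.

Fix an integer $M$ with $2\Lambda/M<E-E_1$. Divide $[0,T]$ into $M$ epochs of length $\tau=T/M$, and put $\varrho=e^{-2\Lambda\tau}$. For a given input, let $F_k$ be the flow over epoch $k$. Let $\zeta_k$ be the true extended state at the start of that epoch.

We define a surrogate source of data. Start with $\tilde\zeta_0=\zeta_0$. In epoch $k$:

1. Round coordinatewise to obtain $\bar\zeta_k=\varrho\lfloor\tilde\zeta_k/\varrho\rfloor$.
2. Generate noisy samples from the plant restarted at $\bar\zeta_k$, letting the given controller act on them. This determines $F_k$.
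3. Set $\tilde\zeta_{k+1}=\tilde F_k(\tilde\zeta_k)$, where $\tilde F_k$ is the Taylor polynomial of $F_k$ at $\bar\zeta_k$ of degree $3M+1$.

Compare the true and surrogate states for the same data and seed, and hence the same input. Since $\|\tilde\zeta_k-\bar\zeta_k\|\le C\varrho$, Taylor's theorem gives, at $\tilde\zeta_k$,
$$
\|\tilde F_k-F_k\|\le C\varrho e^{-3\Lambda T},\qquad\|D\tilde F_k-DF_k\|\le Ce^{-3\Lambda T}.
$$
Propagating the first estimate through the epochs gives $\|\tilde\zeta_k-\zeta_k\|\le C\varrho e^{-2\Lambda T}$. As $\|D^2F_k\|\le C/\varrho$, we then have
$$
\|D\tilde F_k(\tilde\zeta_k)-DF_k(\zeta_k)\|\le Ce^{-2\Lambda T}.
$$
The chain rule yields
$$
\|D_\omega\tilde\zeta_k-D_\omega\zeta_k\|\le Ce^{-\Lambda T}, \tag{4}
$$
where the input and the expansion points are held fixed in the differentiation.

Given the same past, the conditional means of the next true and surrogate samples differ by at most $C\varrho e^{\Lambda\tau}$. By the chain rule for relative entropy and Pinsker's inequality, the two laws of data and seed differ in total variation by at most $C\sqrt n\,e^{-\Lambda\tau}$.

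For fixed $\omega$, success is an event in the data and seed: the true plant, driven by the resulting input, stays in $K$, and the estimate is accurate. It remains to bound the probability of this event under the surrogate law.

Fix the noise, the seed, and a cube of the $\varrho$-grid for $\omega$. Rescale that cube to unit size. The coordinates of $\tilde\zeta_k/\varrho$ are now adaptive polynomial queries of degree at most $(3M+1)^M$. There are $J\le M(p+m)$ of them, and their answers determine all the data.

The gradients of these queries are rows of $D_\omega\tilde\zeta_k$, so we may take $L=O(T)$ in Lemma 5. On success, the definition of $\Gamma_T$ and (4) give condition 3 with $G=Ce^{E_1T}$. Condition 1 holds with $\epsilon=e^{-ET}/\varrho$.

Apply the lemma, sum over the grid cubes meeting $B$, and integrate over the noise and seed. The average success probability of the original experiment is at most
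$$
C\sqrt n\,e^{-\Lambda T/M}+CT^Je^{-(E-E_1-2\Lambda/M)T}.
$$
This proves the theorem for sufficiently small $c$. ∎

## Appendix B. Proof of Theorem 2

Let $\delta(t)$ denote the disturbance, with $|\delta|\le\nu\le1$.

### B.1 Tracking

**Lemma 6.** *Fix $\eta>0$, a bounded parameter set, and a Lipschitz bound for a reference motion $r$ starting at $\xi_*$. If $\|\xi(0)-\xi_*\|\le c$ and $n\ge CT$, a controller with $|u|\le C$ keeps $\|\xi-r\|\le\eta$ on $[0,T]$ with probability at least $1-CTe^{-cn/T}$. The reference may be chosen causally.*

*Proof.* Take a small $h>0$. Put $s=t/h$ and $e_j=h^{j-1-m}(\xi_j-r_j)$. Then
$$
\frac{de}{ds}=Ne+b(u+g),\qquad g=\theta^\top\phi(\xi)+\delta-\dot r_m,
$$
and $g$ is bounded independently of $h$. Require $\|e(0)\|\le1$.

Suppose that in each unit block of $s$ we can read $e_1$, with error at most two, at the $m$ times $1/m,2/m,\dots,1$ after the start of the block. Subtract the known response to $u$ and interpolate a polynomial of degree $m-1$. This estimates $e$ at the end of the block, with error bounded independently of $e$, $u$ and $h$.

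In the next block, apply the minimum-energy input that would steer this estimate to zero if $g=0$. Use $u=0$ in the first block. By induction, $\|e\|$ and $|u|$ are bounded independently of $h$. Hence $\|\xi-r\|\le Ch\le\eta$ for small $h$.

To take a reading, use the samples in the preceding time interval of length $h^{m+1}$. The inductive bounds for the current block show that $y$ varies there by at most $Ch^{m+1}\le h^m$. Split the samples into groups of size $\lceil4\sigma^2h^{-2m}\rceil$ and take the median of the group means.

By Chebyshev's and Hoeffding's inequalities, the same statistic of the noise alone exceeds $h^m$ in magnitude with probability at most $e^{-cn/T}$. Outside that event, the reading has the required accuracy. These events do not depend on the controller, and a union bound covers all $O(T)$ readings. Clipping $u$ at its bound changes nothing when every reading is accurate. ∎

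### B.2 Reference motions and filters

By (M2), choose Lipschitz periodic motions $P,Q$ and rates $0<\lambda_1<\beta(P)$ and $0<\mu_1<-\beta(Q)$ such that
$$
E'=(p/\lambda_1+q/\mu_1)^{-1}>E.
$$
Take $\lambda_1$ larger than every Floquet exponent of $P$ below $\beta(P)$. If $q=0$, the motion $Q$ is not needed and we put $\mu_1=1$.

A *transit* is a motion made of four parts:

1. $Q$ on a negative half-line, followed by a fixed connection to $\xi_*$;
2. a loop;
3. a fixed connection to $P$, ending at time $0$;
4. $P$ on $[0,\infty)$.

An *initial transit* omits the first part.

Let $\Pi\ne0$ be the spectral projection, at time $0$, onto the Floquet multipliers of $P$ of largest modulus. Put $\Pi_t=0$ for $t\le0$ and $\Pi_t=\Pi$ for $t>0$. Along a transit of either kind, define
$$
W(t)=\begin{cases}e^{-\mu_1t},&t\le0,\\ e^{\lambda_1t},&t>0,\end{cases}\qquad
G(t,s)=\begin{cases}\Phi(t,0)(I-\Pi_t)\Phi(0,s),&s\le t,\\-\Phi(t,0)\Pi_t\Phi(0,s),&s>t,\end{cases}
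$$
and $\Psi(s)=\Pi\Phi(0,s)$.

On $Q$, every mode decays at a rate greater than $\mu_1$. On $P$, the modes in the range of $\Pi$ have exponents above $\lambda_1$, and the others have exponents below it. Floquet's theorem therefore gives $\gamma>0$ such that
$$
\|G(t,s)\|\le Ce^{-\gamma|t-s|}\frac{W(t)}{W(s)},\qquad\|\Psi(s)\|\le\frac{Ce^{-\gamma|s|}}{W(s)}. \tag{5}
$$
The bounded middle part of the transit affects only $C$. In particular, the Melnikov matrix $\int\Psi\,b\,\phi(r)^\top ds$ of the transit is well defined.

**Lemma 7.** *There are $p$ Lipschitz transits whose Melnikov matrices have trivial common kernel. The first may be required to be initial.*

*Proof.* Fix $v\ne0$. Let $x_*$ be the forced response of (2) at the start of the loop, which is zero for an initial transit. Let $x'$ be the response at the end of the loop.

As the loop varies, the affine hull of the values $x'$ is carried into itself by every loop. By Assumption 2 it is $\mathbb R^m$.

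The Melnikov matrix applied to $v$ equals $\Pi Jx'$ plus a vector independent of the loop, where $J$ is the invertible transition matrix of the third part. This affine function of $x'$ is nonconstant, so it is nonzero for some loop. By (M2) the loop may be taken Lipschitz.

We can therefore choose transits successively, each reducing the common kernel until it is trivial. ∎

Use an initial transit first exactly when the initial state is known. Restrict each other transit to the window $[t_-,t_+]=[-H/\mu_1,H/\lambda_1]$. An initial transit runs from its start to $H/\lambda_1$.

Join the windows by (M1), beginning at $\xi_*$. The total duration is at most $H/E'+C$, so we take $H=E'(T-C)$ and remain on $P$ afterwards. The resulting references are uniformly Lipschitz and lie in one compact subset of $X$.

For a function $g$ on the $p$ windows, put $\|g\|_W=\sup\|g(t)\|/W(t)$. Define, window by window,
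$$
(\mathcal Gg)(t)=\int_{t_-}^{t_+}G(t,s)g(s)\,ds,\qquad\mathcal Lg=\int_{t_-}^{t_+}\Psi(s)g(s)\,ds,
$$
and stack the $p$ values of $\mathcal L$. By (5), both operators are bounded with respect to $\|\cdot\|_W$, uniformly in $H$.

Put $\mathsf M=\mathcal L(b\,\phi(r)^\top)$. As $H\to\infty$, it converges to the stacked Melnikov matrix. By Lemma 7, for large $H$ it has full column rank and $\|\mathsf M^\dagger\|\le C$.

### B.3 The estimator

Write $x=\xi-r$ and $v=\theta-\theta_0$. Suppose $\|x\|\le\eta$ and $\|v\|\le\eta$, with $\eta\le1$ to be chosen. Then
$$
\dot x=A(r)x+g,\qquad g=b\big(\phi(r)^\top v+\tilde u+R(x,v)+\delta\big).
$$
Here $\tilde u=u+\theta_0^\top\phi(r)-\dot r_m$ is known, and
$$
R(x,v)=(\theta_0+v)^\top\big(\phi(r+x)-\phi(r)\big)-\theta_0^\top D\phi(r)x.
$$
On the two $\eta$-balls, $R$ has Lipschitz constant at most $C\eta$. Extend it globally by first projecting its arguments onto those balls.

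Integration by parts on each window gives
$$
\mathcal Lg=\Psi(t_+)x(t_+)-\Psi(t_-)x(t_-),
$$
$$
x(t)-(\mathcal Gg)(t)=G(t,t_-)x(t_-)-G(t,t_+)x(t_+)\qquad(t<t_+).
$$
At every endpoint, either $W=e^H$ or, at the start of an initial transit, $x=0$. Thus (5) implies
$$
\|\mathcal Lg\|+\|x-\mathcal Gg\|_W\le Ce^{-H}. \tag{6}
$$

Starting from $x^0=0$ and $v^0=0$, iterate
$$
g^k=b\big(\tilde u+R(x^k,v^k)\big),\qquad v^{k+1}=-\mathsf M^\dagger\mathcal Lg^k,\qquad x^{k+1}=\mathcal G\big(b\,\phi(r)^\top v^{k+1}+g^k\big).
$$
Let $\varepsilon_k=\|v^k-v\|+\|x^k-x\|_W$. Since $W\ge1$, we have $\|R(x^k,v^k)-R(x,v)\|_W\le C\eta\varepsilon_k$ and $\|\delta\|_W\le\nu$. Applying (6) first to $v^{k+1}-v$ and then to $x^{k+1}-x$ gives
$$
\varepsilon_{k+1}\le C\eta\,\varepsilon_k+C(e^{-H}+\nu),
$$
with $C$ independent of $\eta$ and $H$.

Choose $\eta$ so that $C\eta\le\frac12$ and the $\eta$-neighborhoods of the references lie in a compact $K\subset X$. After $k=\lceil2H\rceil$ rounds, $\hat\theta=\theta_0+v^k$ has error at most $C(e^{-H}+\nu)$. This is at most $e^{-ET}+C\nu$ for large $T$. With $B$ sufficiently small, Lemma 6 proves the main assertion and item 1.

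### B.4 Removing the nominal value

No nonzero combination $v^\top\phi$ vanishes on all loops, since $\{0\}$ would then violate Assumption 2. By concatenation, there is a Lipschitz loop $r$ on which the features are linearly independent. Choose a smooth, compactly supported, $\mathbb R^p$-valued $\chi$ on its time interval with $\int\chi\,\phi(r)^\top dt$ invertible.

Begin every design with this loop. Lemma 7 permits such a prefix in an initial transit, since it only changes $x_*$. If the tracking error is at most $\eta'$, integration by parts gives
$$
\int\chi\,(\dot r_m-u)\,dt=\Big(\int\chi\,\phi(r)^\top dt\Big)\theta+O(\eta').
$$
This yields a pilot estimate with error $O(\eta')$.

Cover $\Theta$ by finitely many balls with centers $\theta_0$ and radii $\eta(\theta_0)/3$. Take $\eta'$ so small that both it and the pilot error are below all these radii. After the loop, select a design whose center is within $2\eta(\theta_0)/3$ of the pilot. One exists, and any such choice satisfies $\|\theta-\theta_0\|\le\eta(\theta_0)$. Section B.3 then applies, which proves item 2. ∎

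## Appendix C. Proof of Theorem 3

Item 2 follows from Theorem 2. For items 1 and 3, fix $K$. By Theorem 1 it suffices to bound $\Gamma_T$. We may shrink $B$, because attainability is uniform on $B$.

### C.1 Periodic motions control growth

The next proof adapts the algebraic approach of Berger and Wang (1992).

**Lemma 8.** *Every motion in $K$ of duration $L\ge1$ satisfies*
$$
-\mu L-C\le\log\|\Phi(L,0)\|\le\lambda L+C\sqrt L.
$$

*Proof.* We may assume $L>2L_0$. By (M1), replacing the first and last $L_0$ units of the motion produces a loop. This changes the norm of the transition matrix by a bounded factor. The loop's matrix has spectral radius at least $e^{-\mu L}$, which proves the lower bound.

For the upper bound, replace $A$ by $A-\lambda I$. The transition matrices of loops, together with $I$, then form a semigroup $\mathcal S$ whose traces are bounded in magnitude by $m$. Let $\mathcal B$ be its linear span, and put
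$$
\mathcal N=\{Y\in\mathcal B:\operatorname{tr}(YZ)=0\text{ for all }Z\in\mathcal B\}.
$$
This is an ideal of the algebra $\mathcal B$. Its elements are nilpotent, because all their powers have trace zero. An algebra of nilpotent matrices is simultaneously strictly triangularizable, so every product of $m$ elements of $\mathcal N$ vanishes.

Taking traces against a basis of $\mathcal B$ chosen from $\mathcal S$ gives coordinates on $\mathcal B/\mathcal N$ that are bounded on $\mathcal S$. Hence every element of $\mathcal S$ is a uniformly bounded element of $\mathcal B$ plus an element of $\mathcal N$.

Cut $[L_0,L-L_0]$ into $k=\lceil\sqrt L\rceil$ equal parts, at times $t_0,\dots,t_k$. Let $Y_j$ and $Z_j$ be the transition matrices of the connections (M1) into and out of $r(t_j)$. They and their inverses are bounded. We have
$$
Y_j^{-1}\Phi(t_j,t_{j-1})Y_{j-1}=(Z_jY_j)^{-1}\big(Z_j\Phi(t_j,t_{j-1})Y_{j-1}\big).
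$$
Both bracketed matrices on the right belong to $\mathcal S$, and the inverse belongs to $\mathcal B$ by Cayley–Hamilton. The left side is therefore a bounded element of $\mathcal B$ plus an element of $\mathcal N$ of norm at most $e^{C\sqrt L}$.

Multiply these $k$ matrices and expand. Terms with at least $m$ factors from $\mathcal N$ vanish, so the product has norm at most $(2C)^ke^{mC\sqrt L}$. This gives the upper bound. ∎

Fix $\varepsilon>0$ and put $\lambda'=\lambda^++2\varepsilon$ and $\mu'=\mu^++2\varepsilon$. Choose a large fixed $L$, and then shrink $B$. By Lemma 8 and continuous dependence, every motion in $K$ satisfies
$$
-(\mu'-\varepsilon)L\le\log\|\Phi_\theta(s+L,s)\|\le(\lambda'-\varepsilon)L. \tag{7}
$$

### C.2 General plants

By (7) and submultiplicativity, $\|\Phi_\theta(t,s)\|\le Ce^{\lambda'(t-s)}$ for $s\le t$.

Put $k=\lceil p/m\rceil$ and take $x(0)=0$. The conditions $x(jT/k)=0$, for $1\le j<k$, impose $m(k-1)<p$ linear constraints on $v$. Some unit vector satisfies them. Variation of constants on each subinterval gives $\Gamma_T\le CTe^{\lambda'T/k}$. Theorem 1 and $\varepsilon\to0$ prove item 1.

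### C.3 Dominant plants

*Reduction to one mode.* Choose linear coordinates in which $V(x)=x^\top Sx=x_1^2-\sum_{j\ge2}x_j^2$. By compactness, for motions in $K$ and $\theta$ near $\theta_0$, solutions of $\dot x=A_\theta x$ satisfy
$$
\dot V+2\kappa V\ge c\|x\|^2.
$$
For small $\gamma\in(0,1)$, the ratio $V/\|x\|^2$ is therefore increasing whenever it lies in $[-\gamma,\gamma]$. The cone $V\ge\gamma\|x\|^2$ is forward invariant, and the cone $V\le-\gamma\|x\|^2$ is backward invariant.

Let $e(t)=\Phi_\theta(t,0)(1,0,\dots,0)^\top$ and $Z(t)=\Phi_\theta(t,T)\{x_1=0\}$. They lie in the respective cones. Hence $\mathbb R^m=\mathbb Re(t)\oplus Z(t)$, with uniformly bounded projections. Since $e^{2\kappa t}V$ is nondecreasing, for $s\le t$ we have
$$
\big\|\Phi_\theta(t,s)|_{Z(s)}\big\|\le\gamma^{-1/2}e^{-\kappa(t-s)},\qquad\frac{\|e(t)\|}{\|e(s)\|}\ge\gamma^{1/2}e^{-\kappa(t-s)}. \tag{8}
$$

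Put $\alpha(t)=\log\|e(t)\|$. By (8),
$$
\alpha(t)-\alpha(s)=\log\|\Phi_\theta(t,s)\|+O(1),
$$
with a constant independent of $L$. Taking $L$ large and summing (7) over blocks gives
$$
-\mu'(t-s)-C_1\le\alpha(t)-\alpha(s)\le\lambda'(t-s)+C_1. \tag{9}
$$

Consider solutions of (2) with $x(0)=a_0e(0)$. By (8), their $Z$-component is at most $CT\|v\|$. Their coordinate $a$ along $e/\|e\|$ satisfies
$$
\dot a=\dot\alpha\,a+\varphi(t)^\top v,\qquad a(0)=a_0,
$$
for a uniformly bounded $\varphi$. If $a(t')=0$, then
$$
a(t)=\int_{t'}^te^{\alpha(t)-\alpha(s)}\varphi(s)^\top v\,ds. \tag{10}
$$

*Counting rises and falls.* Set
$$
H=C_1+1+\frac{T}{p/\lambda'+q/\mu'}.
$$
Starting from a time $s$, the *next rise* is the first $t$ with $\alpha(t)-\min_{[s,t]}\alpha=H$. The *next fall* is the first $t$ with $\max_{[s,t]}\alpha-\alpha(t)=H$, or $T$ if there is no such time.

If the initial state is known, put $t_0=0$. Otherwise let $t_0$ be the next fall from $0$. Recursively, let $s_j$ be the next rise from $t_{j-1}$, and let $t_j$ be the next fall from $s_j$. Stop when there is no further rise, and let $k$ be the number of rises.

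If $k\ge p$, then $[0,T]$ contains $p$ increases and $q$ decreases of $\alpha$ by $H$, on intervals with disjoint interiors. By (9), these take at least $(H-C_1)(p/\lambda'+q/\mu')>T$ units of time. This is impossible, so $k\le p-1$.

The conditions
$$
a(t_0)=a(t_1)=\dots=a(t_k)=0
$$
are thus at most $p$ linear constraints on $(v,a_0)\in\mathbb R^{p+1}$. Take a nonzero solution. It has $v\ne0$, since $v=0$ and $a(t_0)=0$ would force $a_0=0$. Normalize it so that $\|v\|=1$. When the initial state is known, the first constraint gives $x(0)=0$, as required.

Use (10) backward from $t_j$ on $[s_j,t_j]$, where $s_0=0$. Use it forward from $t_j$ on $[t_j,s_{j+1}]$, where $s_{k+1}=T$. These intervals cover $[0,T]$. By the definitions of rise and fall, $\alpha(t)-\alpha(s)\le H$ in every one of these integrals. Hence
$$
\Gamma_T\le CTe^H.
$$
Theorem 1 gives $E^*\le(p/\lambda'+q/\mu')^{-1}$. Letting $\varepsilon\to0$ proves item 3, including the cases with $E_0=0$. ∎

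## Appendix D. Proof of Proposition 4

If $v^\top\phi=-a\,\partial_1f$ on $U$ for a constant $a$, then $x=(a,0,\dots,0)$ solves (2) along every loop. Assumption 2 fails.

Conversely, suppose that for some $v\ne0$ a nonempty proper affine subspace $\mathcal V$ is invariant under loops. Transport it along a motion from $\xi_*$ to $\xi\in U$, and call the result $\mathcal V(\xi)$. This does not depend on the motion, because appending a common return path maps either candidate bijectively onto $\mathcal V$.

The field $\mathcal V(\xi)$ is smooth, since a smooth finite-dimensional variation of the motion moves its endpoint freely. It is invariant along every motion in $U$. The derivative along such a motion is
$$
\mathcal D=\sum_{j<m}\xi_{j+1}\partial_j+\dot r_m\,\partial_m,
$$
where $\dot r_m$ can be chosen arbitrarily at each state.

*Dimension zero.* Write $\mathcal V(\xi)=\{h(\xi)\}$, so that $\mathcal Dh=Ah+b\,\phi^\top v$. As $\dot r_m$ is arbitrary, $\partial_mh=0$. The first $m-1$ rows give $h_{i+1}=\mathcal Dh_i$.

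If $l$ were the largest index with $\partial_lh_1\not\equiv0$, induction would give $\partial_mh_{m-l+1}=\partial_lh_1$, a contradiction. Thus $h_1$ is constant and the other entries vanish. The last row reads $v^\top\phi=-h_1\partial_1f$. This argument holds for every $f$, and it settles the case $m=1$.

*Positive dimension.* The orthogonal projection $\Pi(\xi)$ onto the direction space of $\mathcal V(\xi)$ satisfies
$$
\mathcal D\Pi=(I-\Pi)A\Pi+\Pi A^\top(I-\Pi).
$$
Again $\partial_m\Pi=0$. By hypothesis, $A$ depends only on $\xi_1$. Differentiating successively in $\xi_m,\dots,\xi_2$ gives $\partial_{m-1}\Pi=\dots=\partial_1\Pi=0$.

The range of $\Pi$ is therefore one fixed subspace, invariant under every $A(\xi)$. Since $f_1'$ is nonconstant, it is also invariant under the map $x\mapsto x_1b$. A nonzero invariant subspace of a companion matrix contains a vector with $x_1\ne0$. This subspace therefore contains $b$, which is cyclic for $A$. It must be $\mathbb R^m$, a contradiction. ∎

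**Verification for Van der Pol.** The polynomials $(1-y^2)\dot y$, $y$ and $\partial_1f=\theta_2-2\theta_1y\dot y$ are linearly independent, which excludes dimension zero.

An invariant line field cannot satisfy $x_1=0$ everywhere. On some disc it is therefore spanned by $(1,s)$, where
$$
\mathcal Ds=\partial_1f+s\,\partial_2f-s^2.
$$
This forces $s=s(y)$, $s'=-2\theta_1y$, and $s\,\big(s-\theta_1(1-y^2)\big)=\theta_2$. The second factor is constant and the first is not, which is impossible because $\theta_2\ne0$. Assumption 2 holds.
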